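# Limits of additive genotype–phenotype regression under m-dependence: lower bounds via r-wise independent genotypes

Claude

*Autonomous unpublished manuscript*

## Abstract

**Motivation:** Wang *et al.* (2018) analyse the additive model FNAM under $m$-dependent sampling, and their bound counts $n$ subjects as $n/(m+1)$ independent ones. The standard examples that justify this discount repeat the covariates, whereas genetic studies screen out related subjects. We ask how far the bound can improve when every $r$ genotypes are independent.

**Results:** Consider $d$ SNPs and a bounded phenotype, fix $r\ge2$, and put $M=m+1$. For $n\ge dM$, any bipartite graph with parts of sizes $d$ and $M$, girth above $2r$ and $e$ edges forces a worst-case excess risk of order $e/n$. An estimator that knows the genotype distribution attains the Moore bound for such graphs, divided by $n$. For $r=2$ and $n\ge dM$, the minimax rate with known genotype distribution is therefore $(d+M+\min(d,M)\sqrt{\max(d,M)})/n$. For $d=M$, $n\ge d^2$ and $r=2,3,5$, it is $d^{1+1/r}/n$. For every $r$, a random-matrix construction gives the lower bound $d^{1+1/(r+2)-o(1)}/n$ when $d=M$ and $n\ge d^3$, even for independent SNPs in Hardy–Weinberg equilibrium. After a burn-in, FNAM meets the Moore upper bound up to an additive leverage term.

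## 1 Introduction

Wang *et al.* (2018) predict imaging phenotypes from $d$ single nucleotide polymorphisms (SNPs) with FNAM, a ridge regression on additive random features with $h$ hidden nodes. To allow for dependence introduced during measurement, they assume only that the observations are $m$-dependent. Their Theorem 1 bounds the excess risk by a regularized approximation error plus an estimation error. Up to logarithms, their proof makes the latter of order $\sqrt{hd/n^{(m)}}$, where $n^{(m)}=\lfloor n/(m+1)\rfloor$.

In general the division by $m+1$ is unavoidable, because each subject could be copied about $m$ times. However, the quality control in that study includes a check for sibling pairs. The idealized outcome of such a check is that the genotypes are pairwise independent. One might hope that this restores the full sample size.

We show that it restores only part of it, and that the remaining loss is governed by an extremal problem for graphs. With $M=m+1$, our contributions are as follows.

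- We turn bipartite graphs of girth above $2r$ into minimax lower bounds with exactly $r$-wise independent genotypes.
- We prove upper bounds for every known genotype distribution. They match the lower bounds for $r=2$ when $n\ge dM$, and for $r=2,3,5$ when $d=M\le n$.
- For every fixed $r\ge2$, with $d=M$ and $n\ge d^3$, we place the exponent of $d$ between $1+1/(r+2)$ and $1+1/r$. This needs no conjecture about graphs.

**Notation:** Put $N=n/M$ and $p=2d+1$, and assume $n\ge M$ throughout. Genotypes are centred allele counts in $\mathcal X=\{-1,0,1\}^d$, and phenotypes lie in $[-k,k]$. The additive functions $\sum_jf_j(x_j)$ form a space $\mathcal A$ of dimension $p$. We write $\nu$ for the genotype distribution, $\|\cdot\|_\nu$ for the norm of $L^2(\nu)$ and $f_\rho(x)=E[Y\mid X=x]$. An unmarked norm is the Euclidean or operator norm. The constants $c,C$ are positive and absolute, and $c_r,C_r$ depend only on $r$.

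## 2 Related work

The effective sample size $n^{(m)}$ comes from Modha and Masry (1996). Nagaraj *et al.* (2020) prove that the corresponding loss is unavoidable for agnostic linear regression on Markov chains. Ziemann and Tu (2022) remove it from the leading term when the noise is a martingale difference. Ziemann *et al.* (2023, 2024) replace it by a variance computed on blocks, and the 2023 paper notes that repeated observations make this variance maximal. We study how large the block variance, and the minimax risk, can be under limited independence of the covariates.

Zhang *et al.* (2024) show that random regressors can make least-squares inference insensitive to correlated errors. Our examples use a freedom that $m$-dependence allows: a phenotype may depend on the genotypes of nearby subjects. Pepe and Anderson (1994) pointed out the importance of this possibility for marginal regression.

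Several of our tools are borrowed. Doron *et al.* (2020), following Alon and Nussboim (2008), obtain limited independence from random vertex signs on graphs of large girth, and use it for lower bounds on spectral sparsification. The repair of approximate independence in Lemma 6 follows ideas of Alon *et al.* (2003) and O'Donnell and Zhao (2018). The comparison with sums over distinct indices in Lemma 8 is in the spirit of Pisier (2000). Compressing a random matrix to functions of low degree also appears in other norm estimates, for example arXiv:2612.28522. The sliding minimum in Lemma 5 is the winnowing rule of Schleimer *et al.* (2003).

## 3 New batch models with r-wise independent genotypes

A *batch* consists of $M$ identically distributed pairs $(X_i,Y_i)$. Our batches depend on an unknown vector $\omega\in\{\pm1\}^d$ of effect directions and on the amplitude

$$t=(12N)^{-1/2}.$$

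In both models, many subjects report the same noisy bit about $\omega$, each up to a sign. The genotypes are arranged so that this bit produces a large marginal effect, although no $r$ of them show any dependence.

**Algorithm 1** Batch from a graph.

**Input:** A bipartite graph $\Gamma$ between profiles $\{1,\dots,M\}$ and SNPs $\{1,\dots,d\}$, with at most $N$ SNPs in each connected component.

1. Draw independently and uniformly the profiles $L_1,\dots,L_M$, the signs $\epsilon_1,\dots,\epsilon_M$ and the vectors $U,U^{(1)},\dots,U^{(M)}\in\{\pm1\}^d$.
2. For each component $\mathcal C$, draw a conditionally independent sign $\xi_{\mathcal C}$ with mean
$$F_{\mathcal C,\omega}(U)=\tfrac12\operatorname{Im}\prod_{\text{SNPs }j\in\mathcal C}\left(1+\sqrt{-1}\,t\omega_jU_j\right).$$
3. Set $X_{ij}=0$ unless $j$ is adjacent to $L_i$. Call subject $i$ *active* if no other subject has profile $L_i$.
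4. For active $i$, set $X_{ij}=\epsilon_iU_j$ on the adjacent SNPs and $Y_i=k\epsilon_i\xi_{\mathcal C}$, where $L_i\in\mathcal C$. For inactive $i$, set $X_{ij}=U^{(i)}_j$ on the adjacent SNPs and $Y_i=k\epsilon_i$.

Step 2 is valid because $|F_{\mathcal C,\omega}|\le\frac12(1+t^2)^{N/2}\le\frac12\exp(1/24)$.

The second model has the genotype distribution $\nu_0$, under which the SNPs are independent and equal $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. This is Hardy–Weinberg and linkage equilibrium at allele frequency $\frac12$.

**Algorithm 2** Batch from directions, for $N\ge d^2$.

**Input:** Uniformly distributed, $r$-wise independent unit vectors $g_1,\dots,g_M\in\mathbb R^{2d}$.

1. Choose signs $\epsilon_i$ that maximize $\|\sum_i\epsilon_ig_i\|$, and let $u$ be the unit vector along this sum.
2. Permute the pairs $(g_i,\epsilon_i)$ uniformly at random. Apply one independent Haar orthogonal map to $u$ and to all $g_i$.
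3. Put $U_j=\sqrt d\,(u_j+u_{d+j})$ and draw a sign $\xi$ with mean $F_\omega(U)=\frac t2\langle\omega,U\rangle$.
4. Set $X_{ij}=\frac12(\operatorname{sgn}g_{ij}+\operatorname{sgn}g_{i,d+j})$ and $Y_i=k\epsilon_i\xi$.

Here $F_\omega^2\le t^2d^2/2\le1/24$. The strength of this model depends on the *alignment* of its input,

$$\chi=\frac1M\,E\max_{\epsilon\in\{\pm1\}^M}\Big\|\sum_i\epsilon_ig_i\Big\|.$$

## 4 Generalization ability analysis

**Definition:** Let $\mathcal P_r(\nu)$ consist of the stationary processes $Z_i=(X_i,Y_i)\in\mathcal X\times[-k,k]$ with two properties. They are $m$-dependent, meaning that $(Z_l)_{l\le i}$ is independent of $(Z_l)_{l>i+m}$ for every $i$. Also, any $r$ of the $X_i$ are independent with law $\nu$. Put

$$R_r(\nu)=\inf_{\hat f}\sup_{\mathcal P_r(\nu)}\Big\{E\|\hat f-f_\rho\|_\nu^2-\min_{f\in\mathcal A}\|f-f_\rho\|_\nu^2\Big\},\qquad R_r=\sup_\nu R_r(\nu).$$

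The estimator $\hat f$ sees $Z_1,\dots,Z_n$. It may know $\nu$, use randomness and return any function.

We first state the lower bounds.

**Theorem 1:** Let $r\ge1$, and let $\Gamma$ be as in Algorithm 1, with $e(\Gamma)$ edges and no cycle of length at most $2r$. Then

$$R_r\ge\frac{k^2e(\Gamma)}{720\,n}.$$

The restriction on the components of $\Gamma$ holds automatically when $n\ge dM$.

**Theorem 2:** Let $n\ge d^2M$. The following bounds hold even if $f_\rho$ is required to be linear.

(a) If $M\le d$, then $R_2(\nu_0)\ge ck^2M\sqrt d/n$.

(b) Let $r\ge2$ and $\varepsilon>0$. If $M\ge M_0(r,\varepsilon)$ and $d\ge M^{1+\varepsilon}$, then $R_r(\nu_0)\ge ck^2M^{1+1/(r+2)}/n$.

The upper bounds involve

$$\Psi_r(d,M)=d+M+\begin{cases}(dM)^{(r+1)/(2r)},&r\text{ odd},\\ \sqrt{dM}\,\min(d,M)^{1/r},&r\text{ even}.\end{cases}$$

Up to constants, this is the Moore bound on $e(\Gamma)$ (Hoory, 2002).

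**Theorem 3:** For $r\ge2$,

$$R_r\le C_rk^2\min\left\{\frac{\Psi_r(d,M)}n,\ \Big(\frac{d+M}n\Big)^{1-1/r}\right\}.$$

The estimators in Theorem 3 use $\nu$, while FNAM does not. Let $\Phi(x)$ be the vector of FNAM's hidden-layer features, each of which lies in $\mathcal A$. FNAM returns $f_{\mathbf z}=\hat a^{\mathrm T}\Phi$, where $\hat a$ minimizes $\frac1n\sum_i(Y_i-a^{\mathrm T}\Phi(X_i))^2+\gamma\|a\|^2$. Let $\pi$ denote clipping to $[-k,k]$. Define the regularized approximation error and the maximal leverage by

$$\mathcal D(\gamma)=\min_a\left\{\|a^{\mathrm T}\Phi-f_\rho\|_\nu^2+\gamma\|a\|^2\right\},\qquad \kappa=\max\{f(x)^2:f\in\mathcal A,\ \|f\|_\nu\le1,\ \nu(x)>0\}.$$

**Theorem 4:** Let $r\ge2$, $n\ge2$ and $n^{(m)}\ge16(\kappa+1)\log n$. For every process in $\mathcal P_r(\nu)$, every choice of hidden weights and every $\gamma>0$,

$$E\|\pi(f_{\mathbf z})-f_\rho\|_\nu^2\le\mathcal D(\gamma)+C_rk^2\,\frac{\Psi_r(d,M)+\kappa}n.$$

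The two benchmarks agree for small $\gamma$. On the allele counts $0,1,2$, a tanh node takes the values $\tanh b$, $\tanh(v+b)$ and $\tanh(2v+b)$, which are linearly independent analytic functions of $(v,b)$. For $h\ge3$, the per-SNP features analysed by Wang *et al.* therefore span $\mathcal A$ almost surely. Then $\mathcal D(\gamma)\to\min_{\mathcal A}\|f-f_\rho\|_\nu^2$ as $\gamma\to0$, so Theorems 1 and 2 limit any improvement of their estimation term that is uniform in $\gamma$.

### 4.1 Lower bounds

The first lemma turns batches into stationary processes and applies Assouad's argument.

**Lemma 5:** Let $Q_\omega$, $\omega\in\{\pm1\}^d$, be batch laws with regression functions $f_\omega$. Suppose that

1. the genotypes are $r$-wise independent with a law $\nu$ that does not depend on $\omega$;
2. the coordinates $x_j$ are orthogonal in $L^2(\nu)$, and $\langle f_\omega,x_j\rangle_\nu=\beta\omega_j\|x_j\|_\nu^2$;
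3. $\mathrm{KL}(Q_\omega\|Q_{\omega'})\le2t^2$ whenever $\omega$ and $\omega'$ differ in one coordinate.

Then there are processes in $\mathcal P_r(\nu)$ with regression functions $f_\omega$ such that every estimator satisfies

$$\max_\omega E_\omega\|\hat f-f_\omega\|_\nu^2\ge\tfrac12\beta^2\sum_j\|x_j\|_\nu^2.$$

**Proof:** Take independent batches $B_1,B_2,\dots$ with law $Q_\omega$, and attach to them independent uniform marks in $[0,1]$. Let $s(i)$ be the index in $\{i,\dots,i+m\}$ with the smallest mark. Define $Z_i$ to be member $s(i)-i+1$ of batch $B_{s(i)}$.

This is a fixed function of $M$ consecutive i.i.d. inputs, so the process is stationary and $m$-dependent. No member of a batch is used twice. Conditioning on the marks shows that the marginal law and $r$-wise independence are preserved.

We have $s(i+1)\ne s(i)$ only if the smallest of $M+1$ consecutive marks is the first or the last. Hence $Z_1,\dots,Z_n$ use on average at most $1+2(n-1)/(M+1)\le3N$ batches. Reveal the marks and all of these batches to the estimator. For neighbouring $\omega,\omega'$ the divergence is at most $6Nt^2=1/2$, so Pinsker's inequality bounds the total variation by $1/2$.

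When $\|x_j\|_\nu>0$, put $\hat\beta_j=\langle\hat f,x_j\rangle_\nu/\|x_j\|_\nu^2$. Bessel's inequality gives

$$\|\hat f-f_\omega\|_\nu^2\ge\sum_j\|x_j\|_\nu^2(\hat\beta_j-\beta\omega_j)^2.$$

Since $(z-\beta)^2+(z+\beta)^2\ge2\beta^2$, the mean of $E_\omega(\hat\beta_j-\beta\omega_j)^2$ over the two values of $\omega_j$ is at least $\beta^2(1-\frac12)$. Averaging over $\omega$ finishes the proof. □

To check condition 3, we use the fact that signs with means $a$ and $b$ have divergence at most $(a-b)^2/(1-b^2)$.

**Proof of Theorem 1:** We verify the conditions of Lemma 5 for Algorithm 1.

*Independence.* Fix at most $r$ subjects and condition on all profiles. The active subjects among them have distinct profiles. The edges at these profiles form a forest, because a cycle through at most $r$ profiles has length at most $2r$.

Every nonempty set of forest edges has a vertex of degree one, so the product of the corresponding signs $\epsilon_iU_j$ has mean zero. These signs are therefore independent and uniform. Inactive subjects use fresh signs, and the profiles are i.i.d. Thus the chosen genotypes are independent. Their law $\nu$ picks a uniform profile and puts uniform signs on its neighbours. In particular, the $x_j$ are orthogonal and $\sum_j\|x_j\|_\nu^2=e(\Gamma)/M$.

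*Regression function.* Subject $i$ is active with probability $\alpha=(1-1/M)^{M-1}\ge\exp(-1)$, independently of $(L_i,X_i)$. An inactive phenotype has conditional mean zero. Since $F_{\mathcal C,\omega}$ is odd, an active phenotype has mean $kF_{\mathcal C,\omega}(\epsilon_iU)$ given $\epsilon_iU$ and the profiles. Averaging over the coordinates not adjacent to $L_i$ gives

$$f_\omega(x)=\frac{\alpha k}2\operatorname{Im}\prod_{j=1}^d\left(1+\sqrt{-1}\,t\omega_jx_j\right).$$

The linear part is $\beta\langle\omega,x\rangle$ with $\beta=\alpha kt/2$, and the other terms are orthogonal to every $x_j$. Given a profile of degree $w\le N$, we have $wt^2\le1/12$, so these other terms have squared norm

$$\beta^2\sum_{s=3,5,\dots}\binom ws t^{2s-2}\le\beta^2w\sum_{s=3,5,\dots}\frac{12^{1-s}}{s!}\le\frac{\beta^2w}{720}.$$

The approximation error is thus at most $\beta^2e(\Gamma)/(720M)$.

*Divergence.* Flipping $\omega_j$ changes the mean of only one sign $\xi_{\mathcal C}$, by at most $t\exp(1/24)$. The divergence is at most $t^2\exp(1/12)/(1-\frac14\exp(1/12))<2t^2$.

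Lemma 5 now gives

$$R_r(\nu)\ge\Big(\frac12-\frac1{720}\Big)\frac{\alpha^2k^2}{48N}\cdot\frac{e(\Gamma)}M\ge\frac{k^2e(\Gamma)}{720n}.\qquad\square$$

Theorem 2 needs directions with large alignment. We will first make them approximately independent, and then apply the following repair.

**Lemma 6:** Fix $r$ and $\delta>0$, and let $M$ be large in terms of both. Let $P$ be a product probability measure on $M$ coordinates and $\mu$ a nonnegative measure. Suppose that for every set $J$ of at most $r$ coordinates, the marginal of $\mu$ has a density $\ell_J$ relative to that of $P$, with

$$\|\ell_J-1\|_\infty\le M^{-r/2-\delta}.$$

Then some probability measure $\mu^*\ge\mu/3$ has exactly the same $r$-coordinate marginals as $P$.

**Proof:** All expectations are under $P$. Put

$$u_J=\sum_{J'\subseteq J}(-1)^{|J\setminus J'|}(\ell_{J'}-1),\qquad H=\sum_{|J|\le r}u_J.$$

Each $u_J$ integrates to zero in each of its variables and is bounded by $2^rM^{-r/2-\delta}$. Also $E[H\mid x_J]=\ell_J-1$ for $|J|\le r$.

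Fix such a $J$ and an even integer $a>(r+1)/\delta$. In the expansion of $E[H^a\mid x_J]$, a term vanishes if some index outside $J$ occurs exactly once. Only $O(M^{ar/2})$ terms remain, so $E[H^a\mid x_J]=O(M^{-a\delta})$ uniformly in $x_J$.

Consequently $H'=H\mathbf 1\{|H|>1\}$ satisfies $|E[H'\mid x_J]|=O(M^{-r-1})$. Define $H''$ in the same way as $H$, with $E[H'\mid x_J]$ in place of $\ell_J-1$. Then $|H''|\le1$ for large $M$, and $E[H''\mid x_J]=E[H'\mid x_J]$. Since also $|H-H'|\le1$, the measure

$$\mu^*=\tfrac13\left[\mu+\big(2-(H-H')-H''\big)P\right]$$

dominates $\mu/3$. Its marginal density on $J$ is $\frac13[\ell_J+2-(\ell_J-1)]=1$. □

**Lemma 7:** (a) If $M\le d$, Algorithm 2 has a pairwise independent input with $\chi^2\ge cd^{-1/2}$.

(b) If $M$ and $d$ are as in Theorem 2(b), it has an $r$-wise independent input with $\chi^2\ge cM^{1/(r+2)}/d$.

**Proof:** Put $q=2d$.

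(a) Let $s$ be distributed as the absolute inner product of two independent uniform unit vectors in $\mathbb R^q$. Independently, take a uniform orthonormal frame $o_0,\dots,o_M$ and uniform signs $\sigma_i$. Set

$$g_i=\sigma_i\left(\sqrt s\,o_0+\sqrt{1-s}\,o_i\right).$$

Each pair is orthogonally invariant and has inner product $\sigma_i\sigma_ls$, so it consists of independent uniform vectors. Moreover $\chi\ge E\sqrt s$. Since $Es^2=1/q$ and $Es^4\le3/q^2$, the Paley–Zygmund inequality gives $E\sqrt s\ge cq^{-1/4}$.

(b) Put $\delta=\varepsilon/6$ and $\theta=M^{1/(r+2)}$, so that $q\ge M^{1+6\delta}$. Call a quantity *negligible* if it is $O(M^{-K})$ for every $K$. All estimates below are uniform in $q$.

Let $P$ be the law of an $M\times q$ standard Gaussian matrix, viewed as a product over rows. Its Gram matrix can be generated as

$$G=G_0+MI+\sqrt M\,A,\qquad A=\sqrt M\,O\Lambda O^{\mathrm T}.\tag{1}$$

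Here $G_0$ is Wishart with $q-M$ degrees of freedom and $O$ is Haar orthogonal. The diagonal matrix $M(I+\Lambda)$ holds the eigenvalues of a Wishart matrix with $M$ degrees of freedom. These three objects are independent. Given $G$, the rows are uniformly distributed among all families with Gram matrix $G$. We will alter $\Lambda$ and keep the rest of this recipe.

*Step 1: planting an eigenvalue.* Fix $r+1$ disjoint closed intervals of positive length in $(0,2)$. Call $\Lambda$ *typical* if $\|\Lambda\|\le4$, $|\operatorname{tr}\Lambda|\le\sqrt M$, and each interval contains more than $c_rM$ of its entries.

The empirical law of these entries converges to a density that is positive on $(-1,3)$ (Marchenko and Pastur, 1967). Their maximum converges to $3$ (Geman, 1980), and $\operatorname{tr}\Lambda$ has mean $0$ and variance $2$. So for small $c_r$, the matrix $\Lambda$ is typical with probability $1-o(1)$.

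For typical $\Lambda$, form $\lfloor c_rM\rfloor$ disjoint tuples, each with one entry from every interval. The map from a tuple to its first $r+1$ power sums has a nonzero Vandermonde Jacobian. By the inverse function theorem and compactness, each tuple can be moved within $(0,2)^{r+1}$ to change these sums by any vector in a fixed small ball.

Replace one unused entry by $\theta$. This changes the first $r+1$ power sums by $O(\theta^{r+1})=o(M)$. Cancel the change by dividing it equally among the tuples. We obtain $\Lambda'$ with one entry $\theta$, all other entries in $[-1,4]$, and

$$\operatorname{tr}\Lambda'^j=\operatorname{tr}\Lambda^j\qquad(1\le j\le r+1).$$

Put $A'=\sqrt M\,O\Lambda'O^{\mathrm T}$. Since $\Lambda'\succeq-I$, using $A'$ in (1) still gives a Gram matrix.

*Step 2: moments of entries.* Fix a typical $\Lambda$. The Weingarten formula (Collins and Śniady, 2006) states that $E\prod_{s=1}^{2b}O_{i_sj_s}$ is a sum of weights $\mathrm{Wg}(\sigma,\sigma')=O(M^{-b})$. The sum is over pairings $\sigma$ that match equal row indices and pairings $\sigma'$ that match equal column indices.

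Hence the mean of a monomial of degree $b$ in the entries of $A$ is a polynomial, with bounded coefficients, in the numbers $M^{-j/2}\operatorname{tr}\Lambda^j$ for $1\le j\le b$. The same polynomial applies to $A'$ and $\Lambda'$.

For both matrices these numbers are bounded. They agree for $j\le r+1$. For $j\ge r+2$ they are $O(M^{1-j/2}+(\theta/\sqrt M)^j)=O(M^{-r/2})$. Thus the moments of any fixed degree are bounded, and those of $A$ and $A'$ differ by $O(M^{-r/2})$.

Call $A$ or $A'$ *good* if all its entries are at most $M^\delta$ in absolute value. By the moment bounds, goodness fails with negligible probability.

*Step 3: marginal densities.* Call a Gram matrix *clean* if every entry of its difference from $qI$ is at most $\sqrt qM^\delta$ in absolute value. Let $\mu_0\le P$ be the law of the rows restricted to the event that $\Lambda$ is typical, $A$ is good and $G$ is clean. Let $\mu_1$ be the same with $A'$ in place of $A$. Put

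$$\mu=P-\mu_0+\mu_1\ge\mu_1.$$

We check the hypothesis of Lemma 6, for which it suffices to take $|J|=r$. If the principal submatrix $G_J$ is not clean, then $\ell_J=1$. Suppose that it is clean.

The $r\times r$ Wishart density with $a$ degrees of freedom is $w_a(B)\propto(\det B)^{(a-r-1)/2}\exp(-\operatorname{tr}B/2)$. Put $a=q-M$ and $B=G_J-MI$. Given $A$, the density of the rows in $J$ relative to $P$ is $\ell_0\varphi(A_J)$, where $\ell_0=w_a(B)/w_q(G_J)$ and

$$\log\varphi(A_J)=\frac{a-r-1}2\log\det\left(I-\sqrt MB^{-1}A_J\right)+\frac{\sqrt M}2\operatorname{tr}A_J.$$

Cleanness gives $I-(a-r-1)B^{-1}=O(M^\delta/\sqrt q)$. For complex symmetric $A_J$ with entries bounded by $M^{2\delta}$, expanding the logarithm therefore gives

$$\log\varphi(A_J)=O\left(\sqrt{M/q}\,M^{3\delta}+M^{1+4\delta}/q\right)=O(1).$$

Averaging the conditional density over the unaltered $A$ gives $1$. Since $\varphi$ is bounded below for good $A$, it follows that $\ell_0=O(1)$.

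By Cauchy's estimates, the nonconstant Taylor coefficients of $\varphi$ are $O(M^{-2\delta})$. On good matrices the remainder after degree $b$ is $O(M^{-\delta(b+1)})$. Choose a fixed $b$ with $\delta(b+1)\ge r/2+2\delta$. Step 2 then gives, for every typical $\Lambda$,

$$E[\varphi(A'_J);A'\text{ good}]-E[\varphi(A_J);A\text{ good}]=O(M^{-r/2-2\delta}).\tag{2}$$

Here the restriction to good matrices changes the mean of the Taylor polynomial only negligibly, by Cauchy–Schwarz.

It remains to account for cleanness outside $G_J$. Condition on a good $A$ or $A'$, and on the Gaussian rows that generate $(G_0)_J$. These rows have squared norms at most $2q$, and the other rows generating $G_0$ remain independent Gaussians. By Gaussian and Bernstein tail bounds, all remaining entries of $G_0-aI$ are at most $\frac12\sqrt qM^\delta$ in absolute value, except with negligible probability. The last term of (1) contributes at most $\sqrt MM^\delta\le\frac12\sqrt qM^\delta$. So $G$ is clean except with negligible conditional probability.

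Together with (2), this gives $\|\ell_J-1\|_\infty=O(M^{-r/2-2\delta})$.

*Step 4: alignment.* Lemma 6 yields $\mu^*\ge\mu_1/3$ with exactly $r$-wise independent Gaussian rows. Let $g_i$ be the normalized rows.

Under $\mu_1$ we have $G\succeq M\theta vv^{\mathrm T}$, where $v$ is a column of $O$, and all $G_{ii}\le2q$. The measure $\mu_1$ has mass $1-o(1)$, and $\|v\|_1\ge\sqrt M/2$ with probability $1-o(1)$. On this event,

$$\Big\|\sum_i\operatorname{sgn}(v_i)g_i\Big\|^2\ge\frac{M\theta\|v\|_1^2}{2q}\ge\frac{M^2\theta}{8q}.$$

Under $\mu^*$, the maximum over signs is therefore at least this large with probability at least $1/4$. Hence $\chi^2\ge c\theta/d$. □

**Proof of Theorem 2:** The genotypes in Algorithm 2 are $r$-wise independent with law $\nu_0$. Orthogonal invariance makes $E[\epsilon_iu\mid g_i]$ a constant multiple of $g_i$. By exchangeability the multiple is $E\epsilon_i\langle u,g_i\rangle=\chi$.

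The signs of the coordinates of $g_i$ are independent of their absolute values. Therefore

$$f_\omega(x)=\beta\langle\omega,x\rangle,\qquad\beta=kt\chi\sqrt d\,E|g_{11}|\ge ckt\chi.$$

Since $EU_j^2=1$, neighbouring batch laws have divergence at most $t^2/(1-1/24)<2t^2$. Lemma 5 gives $R_r(\nu_0)\ge\beta^2d/4\ge ck^2d\chi^2/N$. Both claims now follow from Lemma 7. □

### 4.2 Upper bounds

The next lemma is a spectral form of the Moore bound. Its proof replaces the count of paths of length $r$ by a signed sum over such paths.

**Lemma 8:** Let $r\ge2$, and let $V_1,\dots,V_M\in\mathbb R^p$ be identically distributed and $r$-wise independent, with $\|V_i\|^2\le p$ and $\Sigma=EV_iV_i^{\mathrm T}\preceq I$. Put $S=\sum_iV_iV_i^{\mathrm T}$ and $\Delta=2M+2rp$. Then

$$(E\|S\|^r)^{1/r}\le C_r\Psi_r(p,M),\qquad\|ES^r\|\le M\Delta^{r-1}.$$

**Proof:** Put $A_i=\mathbf e_iV_i^{\mathrm T}\in\mathbb R^{M\times p}$ and $D_i=V_iV_i^{\mathrm T}-\Sigma$. Consider products of the form

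- $D\cdots D$, if $r$ is even and $p\le M$;
- $AD\cdots D$, if $r$ is odd;
- $AD\cdots DA^{\mathrm T}$, if $r$ is even and $p>M$.

There are $\ell\in\{0,1,2\}$ end factors and $a$ factors $D$, where $2a+\ell=r$. Denote the $L=a+\ell$ factors by $B^{(1)},\dots,B^{(L)}$, and put

$$K=\sum_{i_1,\dots,i_L\text{ distinct}}B^{(1)}_{i_1}\cdots B^{(L)}_{i_L}.$$

*The matrix $K$ is small on average.* Two summands are orthogonal in the Frobenius inner product unless their end indices agree. Each remaining inner product involves at most $2a+\ell=r$ vectors, so its mean can be computed under independence. As $ED_i=0$, this mean vanishes unless the two sets of middle indices also agree.

Integrate a single summand from the right, using $\Sigma\preceq I$, $ED_i^2\preceq pI$ and $\|A_i\|_F^2\le p$. Its mean squared Frobenius norm is at most $p^{a+1}$. By Cauchy–Schwarz,

$$E\|K\|_F^2\le a!\,M^{a+\ell}p^{a+1}\le a!\,\Psi_r(p,M)^r.\tag{3}$$

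*The matrix $K$ is large when $S$ is large.* Suppose that $\lambda=\|S\|\ge p+M$, and put $\eta=(p+M)/\lambda$. Let $b_s=\sqrt\lambda$ for an end factor and $b_s=2\lambda$ for a factor $D$. For all signs $\sigma_i$,

$$\Big\|\sum_i\sigma_iB_i^{(s)}\Big\|\le b_s.$$

From $\sum_iA_iA_i^{\mathrm T}\preceq pI$ and $\sum_iD_i^2\preceq2pS+2MI$ we also get

$$\Big\|\sum_iB_i^{(s)}B_i^{(s)\mathrm T}\Big\|\le\eta b_s^2\quad(s<L),\qquad\Big\|\sum_iB_i^{(s)\mathrm T}B_i^{(s)}\Big\|\le\eta b_s^2\quad(s>1).$$

Expand the indicator of distinctness, $\prod_{s<s'}(1-\mathbf 1\{i_s=i_{s'}\})$. In each nonconstant term keep one equality. Write every other equality as $E\sigma_{i_s}\sigma_{i_{s'}}$, using a fresh vector of random signs for each, and absorb the signs into the factors. All indices except the retained pair can now be summed freely. For that pair use

$$\Big\|\sum_iP_iHQ_i\Big\|\le\Big\|\sum_iP_iP_i^{\mathrm T}\Big\|^{1/2}\|H\|\,\Big\|\sum_iQ_i^{\mathrm T}Q_i\Big\|^{1/2}.$$

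Each nonconstant term thus has norm at most $\eta\prod_sb_s=2^a\eta\lambda^{r/2}$.

In the constant term, replace each factor $\sum_iD_i=S-M\Sigma$ by $S$. This costs at most $a2^a\eta\lambda^{r/2}$. With $\mathbf V=\sum_iA_i$, the result is $S^a$, $\mathbf VS^a$ or $\mathbf VS^a\mathbf V^{\mathrm T}$, and it has norm $\lambda^{r/2}$.

Hence $\|K\|\ge(1-C_r\eta)\lambda^{r/2}$. So either $\lambda\le2C_r(p+M)$ or $\lambda^r\le4\|K\|_F^2$, and (3) proves the first claim.

*The second claim.* Each term of $S^r$ involves at most $r$ vectors, so we may assume full independence. Let $\mathcal H$ be the space of square-integrable $\mathbb R^p$-valued functions whose Hoeffding decomposition has order at most $r$. Let $E_i$ integrate out $V_i$. For $F\in\mathcal H$ we have $\sum_iE\|F-E_iF\|^2\le rE\|F\|^2$. Therefore

$$E\langle F,SF\rangle\le2\sum_iE\langle V_i,E_iF\rangle^2+2p\sum_iE\|F-E_iF\|^2\le\Delta E\|F\|^2.$$

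Thus multiplication by $S$, compressed to $\mathcal H$, is a positive operator of norm at most $\Delta$. For a constant unit vector $u$, all of $u,Su,\dots,S^ru$ lie in $\mathcal H$. It follows that $Eu^{\mathrm T}S^ru\le\Delta^{r-1}Eu^{\mathrm T}Su\le M\Delta^{r-1}$. □

**Proof of Theorem 3:** First let $W:\mathcal X\to\mathbb R^p$ be any map with $EWW^{\mathrm T}\preceq I$, and write $W_i=W(X_i)$. Put

$$a_i=\max(1,\|W_i\|^2/p),\qquad V_i=W_i/\sqrt{a_i}.$$

Then $Ea_i\le2$, and the $V_i$ satisfy the assumptions of Lemma 8.

Split the sample into at most $2N$ consecutive blocks of length $M$, the last possibly shorter. Nonadjacent blocks are independent. So the total variance of a sum of block statistics is at most three times the sum of their second moments.

Within one block put $T=\sum_iY_iW_i$ and $S=\sum_iV_iV_i^{\mathrm T}$. For every vector $v$, Cauchy–Schwarz gives

$$\langle v,T\rangle^2\le k^2\Big(\sum_ia_i\Big)v^{\mathrm T}Sv.\tag{4}$$

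Write $T=T'+T''$ according to whether $a_i\le M$ or $a_i>M$. Pairwise independence gives $E(\sum_ia_i\mathbf 1\{a_i\le M\})^2\le6M^2$. The argument for (4) and Lemma 8 then give $E\|T'\|^2\le C_rk^2M\Psi_r(p,M)$.

If $a_i>M$, then $\|W_i\|^2>Mp$. Hence $E\|W_i\|\mathbf 1\{a_i>M\}\le\sqrt{p/M}$, and pairwise independence gives $E\|T''\|^2\le2k^2Mp$. Since $p\le3d$, summing over the blocks yields

$$E\Big\|\frac1n\sum_{i=1}^nY_iW_i-EYW\Big\|^2\le C_rk^2\frac{\Psi_r(d,M)}n.\tag{5}$$

Now let $W$ list an orthonormal basis of $\mathcal A$ in $L^2(\nu)$, padded with zeros if necessary. The excess risk of $\hat b^{\mathrm T}W$ over the best additive function is $\|\hat b-EYW\|^2$. So (5) proves the first bound.

For the second bound, let $\Pi$ be the spectral projector of $S$ on $[0,\tau]$, and take $\hat b=\frac1n\sum_{\text{blocks}}\Pi T$. By (4), $E\|\Pi T\|^2\le2k^2M\tau$. The variance of $\hat b$ is therefore at most $12k^2\tau/n$.

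For a fixed unit vector $u$, apply (4) with $v=(I-\Pi)u$, for which $v^{\mathrm T}Sv\le\tau^{1-r}u^{\mathrm T}S^ru$. Cauchy–Schwarz and Lemma 8 give

$$\big(E\langle u,(I-\Pi)T\rangle\big)^2\le2k^2M^2(\Delta/\tau)^{r-1}.$$

The squared bias of $\hat b$ is thus at most $8k^2(\Delta/\tau)^{r-1}$. With $\tau=\Delta^{1-1/r}n^{1/r}$, the excess risk is at most $20k^2(\Delta/n)^{1-1/r}$. □

**Proof of Theorem 4:** Work in the span of the vectors $\Phi(x)$. It has dimension at most $p$, and it contains both $\hat a$ and the minimizer $a_\gamma$ in $\mathcal D(\gamma)$. Put

$$\Sigma_\gamma=E\Phi\Phi^{\mathrm T}+\gamma I,\qquad W=\Sigma_\gamma^{-1/2}\Phi,\qquad f_\gamma=a_\gamma^{\mathrm T}\Phi.$$

Then $EWW^{\mathrm T}\preceq I$, $\|W\|^2\le\kappa$ almost surely, and $\|f_\gamma\|_\nu\le k$. Completing the square gives

$$\|\pi(f_{\mathbf z})-f_\rho\|_\nu^2\le\mathcal D(\gamma)+\|\Sigma_\gamma^{1/2}(\hat a-a_\gamma)\|^2.$$

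The normal equations give $\Sigma_\gamma^{1/2}(\hat a-a_\gamma)=H^{-1}(\zeta-E\zeta)$, where

$$H=\frac1n\sum_i\left(W_iW_i^{\mathrm T}+\gamma\Sigma_\gamma^{-1}\right),\qquad\zeta=\frac1n\sum_i(Y_i-f_\gamma(X_i))W_i.$$

The vectors $f_\gamma(X_i)W_i$ are pairwise independent with second moment at most $k^2\kappa$. Together with (5), this bounds $E\|\zeta-E\zeta\|^2$ by $C_rk^2(\Psi_r(d,M)+\kappa)/n$.

We use the matrix Chernoff bound (Tropp, 2012) in the following form. For $s$ independent positive semidefinite matrices of dimension at most $p$, each with mean $I$ and norm at most $b$, the average fails to dominate $I/2$ with probability at most $p\exp(-s/(8b))$.

Apply this with $b=\kappa+1$ to each residue class of indices modulo $M$. It shows that $H\succeq I/2$ except with probability $Mp/n^2\le p/n$. On the exceptional event the clipped loss is at most $4k^2$, and the theorem follows. □

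## 5 Comparison of the rates

**Corollary 9:** Let $\asymp$ denote equality up to constants depending only on $r$.

(a) If $n\ge dM$, then

$$R_2\asymp k^2\,\frac{d+M+\min(d,M)\sqrt{\max(d,M)}}n.$$

(b) If $d=M$ and $r\in\{2,3,5\}$, then $R_r\asymp k^2\min(d,N)^{1/r}/N$.

(c) If $d=M\to\infty$, $n\ge d^3$ and $r\ge2$ is fixed, then

$$k^2\frac{d^{1+1/(r+2)-o(1)}}n\le R_r(\nu_0)\le R_r\le C_rk^2\frac{d^{1+1/r}}n.$$

**Proof:** All upper bounds follow from Theorem 3.

(a) Let $a=\min(d,M)$ and $b=\max(d,M)$. A star has $b$ edges, which suffices if $b<4$. Otherwise choose a prime $q\in(\sqrt b/2,\sqrt b]$. The points of $\mathbb F_q^2$ and any $\min(a,q^2)$ of its lines form an incidence graph with no 4-cycle and at least $a\sqrt b/8$ edges. Apply Theorem 1 to whichever of the two graphs has more edges.

(b) For $r=2,3,5$ and every prime $q$, there is a $(q+1)$-regular bipartite graph of girth $2r+2$ with $1+q+\dots+q^r$ vertices on each side. Projective planes give $r=2$, and Benson (1966) gives $r=3,5$. By Bertrand's postulate, for every $s\ge1$ there is a bipartite graph with $s$ vertices on each side, no cycle of length at most $2r$, and at least $c_rs^{1+1/r}$ edges. Apply Theorem 1 to $\lfloor d/s\rfloor$ disjoint copies, with $s=\min(d,\lfloor N\rfloor)$.

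(c) Apply Theorem 2(b) with batch size $\lfloor d^{1/(1+\varepsilon)}\rfloor$. A process with a shorter dependence range is also $m$-dependent, and $\varepsilon>0$ is arbitrary. □

**Table 1.** Order of $nR_r/k^2$ for $d=M$ and $n\ge d^3$

| Independence of genotypes | Lower bound | Upper bound |
|---|---|---|
| Pairwise | $d^{3/2}$ | $d^{3/2}$ |
| 3-wise | $d^{4/3}$ | $d^{4/3}$ |
| 5-wise | $d^{6/5}$ | $d^{6/5}$ |
| $r$-wise, any fixed $r\ge2$ | $d^{1+1/(r+2)-o(1)}$ | $d^{1+1/r}$ |

For comparison, i.i.d. observations give order $d$, and unrestricted $m$-dependence gives order $d^2$.

For $r=2$ and $d=M\ge N$, part (b) gives $R_2\asymp k^2/\sqrt{n^{(m)}}$. In this range the square-root rate of Wang *et al.* is the exact minimax rate, with no logarithm and with a constant free of $d$.

Under $\nu_0$, the functions $1$, $\sqrt2x_j$ and $2x_j^2-1$ form an orthonormal basis of $\mathcal A$, so $\kappa=3d+1$. Suppose that $\sqrt d\le M\le d$, that $n\ge d^2M$, and that the burn-in of Theorem 4 holds. Then the estimation term of FNAM under pairwise independence is $O(k^2M\sqrt d/n)$, and by Theorem 2(a) no estimator improves on this order.

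We do not determine the exact exponent for $r\notin\{2,3,5\}$. The Erdős girth conjecture would extend part (b) to every $r\ge2$. The graphs of Lazebnik *et al.* (1995) give the exponent $1+2/(3r-3)$ for odd $r$ and $1+2/(3r-2)$ for even $r$. Part (c) exceeds these for every $r\ge8$.

## 6 Conclusion

Independence among small groups of genotypes reduces the cost of $m$-dependence, but no fixed order of independence removes it. With known genotype distribution, $d=m+1$ and $n\ge d^3$, the loss relative to i.i.d. sampling is a factor of order $\sqrt d$ under pairwise independence. Under $r$-wise independence it lies between $d^{1/(r+2)-o(1)}$ and $C_rd^{1/r}$.

Our examples are worst cases within the sampling assumptions and are not proposed as models of a particular cohort. Two questions remain open: the exact exponent for the other values of $r$, and whether Theorem 3 holds without knowledge of $\nu$ or a leverage condition.
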